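# On Priority Policies for Robust Arm-Acquiring Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the robust arm-acquiring bandit problem, a player operates one project at each stage while new projects arrive, and an adversary distorts the transitions and arrivals at a relative entropy cost. Yu stated that there is an optimal state-by-state retirement policy, which leaves the order of play unspecified, and conjectured that a state-based index policy is optimal. In this paper we prove the retirement theorem with an index that depends on the state alone, and we determine how well a fixed order of play can perform. Let $\alpha$ be the discount factor and $H=1/(1-\alpha)$, so that values are on the scale $H$. We construct by convex programming one ranking of the states whose retirement policy loses only $O(\log H)$, for every initial state vector and uniformly in the retirement reward. This policy is exactly optimal for the long-run average reward. The logarithmic rate is sharp: in an example with three states, every fixed ranking loses at least $\frac14\log H$ for large $H$. Thus the conjecture fails by an unbounded amount under discounting, while its average-reward analogue is true. An extension to arrivals that the adversary cannot distort is also given.

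## 1 Introduction

### 1.1 Multi-armed Bandit Problem

In the multi-armed bandit problem, one of several Markov reward processes is advanced at each stage, and rewards are discounted by $\alpha\in(0,1)$. Gittins [8] showed that an index can be attached to each state so that operating a project of largest index is optimal. Whittle [16] gave a proof in which the player may retire for a lump sum $M$. The index of a project is then the smallest $M$ at which retiring is optimal when that project is alone. Katehakis and Rothblum [10] studied the limit $\alpha\uparrow1$ and the average reward criterion.

### 1.2 Arm-Acquiring Bandit Problem

Whittle [17] extended the index theorem to systems in which projects arrive. Weiss [15] treated *branching bandits*, where the arrivals may depend on the state operated, and Lai and Ying [13] studied open bandits as $\alpha\uparrow1$. In these models the probabilities are known, and a fixed ranking of the states is optimal.

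We ask how much a fixed ranking loses when the probabilities are chosen by an adversary. Theorem 4.1 identifies the states to be retired. Theorem 4.3, our main result, gives a ranking with loss $O(\log\frac1{1-\alpha})$, without any stability, irreducibility or moment assumption. Theorem 4.6 shows that this order of growth cannot be improved.

## 2 Formulation

### 2.1 Earlier Robust Bandit Problems

Robust bandits without arrivals were studied by Caro and Das Gupta [2] and by Kim and Lim [11]. There a project-by-project retirement policy is optimal, but the robust Gittins index policy need not be. Cohen and Treetanthiploet [4] recover an index theorem by relaxing the definition of optimality. Denardo, Park and Rothblum [5] prove one for exponential utility, which is a different criterion. For holding costs in queues under model uncertainty, Cohen and Saha [3] prove asymptotic optimality of an index rule in heavy traffic.

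The closest work is Yu [18], which introduced the model below. Its Theorem 4.1 asserts the existence of an optimal state-by-state retirement policy, with indices that depend on the numbers of projects present. Its Conjecture 5.2 proposes that playing the state of highest index is optimal. To our knowledge, no performance guarantee for an explicit order of play has been proved in this model.

### 2.2 Robust Arm-Acquiring Bandit Problems

Let $\mathbb X$ be a set of $K<\infty$ states. A *state vector* $n\in\mathbb N^{\mathbb X}\setminus\{0\}$ counts the projects in each state. Write $\mathbb U(n)=\{x:n(x)>0\}$, and let $e(x)$ be the unit vector at $x$.

At stage $t$ the player either retires and receives $M\in\mathbb R$, or chooses $u_t\in\mathbb U(n_t)$. In the second case the adversary, called nature, observes the history and $u_t$ and chooses a law $p_t\ll\rho^{u_t}$. The operated project is replaced by a random vector $\xi_t\sim p_t$, and the player receives $c_t$, where

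$$
n_{t+1}=n_t-e(u_t)+\xi_t,\qquad c_t=r(u_t)+\theta^{u_t}I(p_t\|\rho^{u_t}). \tag{2.1}
$$

Here $0<\theta^u<\infty$, and $I(p\|\rho)=\sum_\xi p(\xi)\log(p(\xi)/\rho(\xi))$ is the relative entropy.

In [18], $\xi=e(u')+w$, where under the nominal law $\rho^u$ the new state $u'\sim\kappa^u$ and the arrival vector $w\sim q$ are independent. We allow $\rho^u$ to be *any* law on $\mathbb N^{\mathbb X}\setminus\{0\}$, so arrivals may depend on the state operated. As in the Bellman equation (3.14) and Section 4 of [18], nature may distort the whole law. The variant in which $q$ is fixed is treated in Section 5.1.

Throughout,

$$
H=\frac1{1-\alpha},\qquad m=(1-\alpha)M,\qquad \Theta=\max_u\theta^u,\qquad \Delta=r_{\max}-r_{\min}.
$$

From the stage of retirement onwards we freeze $n_t$ and set $c_t=m$. The worst-case value of a policy $\pi$ started at $n_0=n$, and the value function, are

$$
U^\pi(n,M)=\inf_{\text{nature}}\mathbb E\sum_{t\ge0}\alpha^tc_t,\qquad V(n,M)=\sup_\pi U^\pi(n,M).
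$$

We omit $M$ when it is fixed. With $C_T=\sum_{t<T}c_t$ we have

$$
\sum_{t\ge0}\alpha^tc_t=\sum_{T\ge1}(1-\alpha)\alpha^{T-1}C_T. \tag{2.2}
$$

Thus discounting averages $C_T$ over an independent geometric horizon of mean $H$.

## 3 Properties of the Value Function

For a function $f$ of $\xi$ that is bounded below and may equal $+\infty$, put

$$
\mathcal E^u[f]=-\theta^u\log\mathbb E_{\rho^u}\big[e^{-f/\theta^u}\big].
$$

This operator is monotone, commutes with adding constants, and is continuous along increasing sequences.

**Lemma 3.1.** *For every $p\ll\rho^u$ we have $\theta^uI(p\|\rho^u)+\mathbb E_pf\ge\mathcal E^u[f]$. If $\mathcal E^u[f]<\infty$, equality holds for the tilted law*

$$
p(\xi)=\rho^u(\xi)\exp\big((\mathcal E^u[f]-f(\xi))/\theta^u\big). \tag{3.1}
$$

*Proof.* For bounded $f$ this is Dupuis and Ellis [6], Proposition 1.4.2. The general inequality follows by truncation. Under (3.1), $f$ is integrable and $\theta^u\log(p/\rho^u)+f=\mathcal E^u[f]$ almost surely, which gives equality. □

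The next statement is standard; compare Yu [18], Theorem 3.1.

**Theorem 3.2.** *The value function is the unique bounded solution of*

$$
V(n)=\max\Big\{M,\max_{u\in\mathbb U(n)}Q^u(n)\Big\},\qquad Q^u(n)=r(u)+\mathcal E^u[\alpha V(n-e(u)+\xi)]. \tag{3.2}
$$

*Any policy that always attains the maximum is optimal.*

*Proof.* The right side is an $\alpha$-contraction in the supremum norm. Apply Lemma 3.1 to its fixed point at successive stages. A maximizing policy earns at least the fixed point against every strategy of nature, and the tilted laws hold every policy to at most the fixed point. □

Put $W=V-M$ and $W(0)=0$. The following inequality adapts the argument for project-by-project retirement in Bertsekas [1] and Kim and Lim [11].

**Lemma 3.3.** *The function $W$ is continuous and non-increasing in $M$, and*

$$
W(n)\le W(n+n')\le W(n)+W(n'). \tag{3.3}
$$

*Proof.* We have $W=\lim_kW_k$, where $W_0=0$, $W_k(0)=0$ and

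$$
W_{k+1}(n)=\max\Big\{0,\max_{u\in\mathbb U(n)}\big(r(u)-m+\mathcal E^u[\alpha W_k(n-e(u)+\xi)]\big)\Big\}. \tag{3.4}
$$

By induction, $W_k$ is non-decreasing in $k$ and $n$, and is non-increasing and 1-Lipschitz in $M$.

Suppose that $W_k$ is subadditive. For $u\in\mathbb U(n)$,

$$
r(u)-m+\mathcal E^u[\alpha W_k(n+n'-e(u)+\xi)]\le W_{k+1}(n)+\alpha W_k(n')\le W_{k+1}(n)+W_{k+1}(n').
$$

The case $u\in\mathbb U(n')$ is symmetric. Hence $W_{k+1}$ is subadditive, and we let $k\to\infty$. □

We next introduce an undiscounted problem with a charge $\lambda$ per stage. For $\varphi\in[0,\infty]^{\mathbb X}$, with $0\cdot\infty=0$, define

$$
F^u(\varphi)=r(u)+\mathcal E^u[\varphi\cdot\xi].
$$

On finite vectors, $F^u$ is continuous by dominated convergence and concave by Hölder's inequality. Write $p^u_\varphi$ for the law (3.1) with $f=\varphi\cdot\xi$. For $\lambda\in\mathbb R$, set

$$
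\psi^{(0)}_\lambda=0,\qquad \psi_\lambda^{(j+1)}(u)=\big(F^u(\psi^{(j)}_\lambda)-\lambda\big)^+. \tag{3.5}
$$

These vectors increase to a limit $\psi_\lambda$, which satisfies $\psi_\lambda(u)=(F^u(\psi_\lambda)-\lambda)^+$. By induction, $\psi_\lambda$ is the least vector $\varphi\in[0,\infty]^{\mathbb X}$ such that

$$
F^u(\varphi)\le\lambda+\varphi(u)\quad\text{for all }u. \tag{3.6}
$$

Let $J_\lambda=\{x:\psi_\lambda(x)=\infty\}$.

**Lemma 3.4.**

1. *$\psi_\lambda$ is non-increasing and right-continuous in $\lambda$. It is zero for $\lambda\ge r_{\max}$ and identically infinite for $\lambda<r_{\min}$.*
2. *If $x\in J_\lambda$, then $\rho^x$-almost surely $\xi$ contains a project with state in $J_\lambda$.*
3. *The minimum*
$$
G(n)=\min\{\lambda:\psi_\lambda\cdot n<\infty\} \tag{3.7}
$$
*exists and belongs to $[r_{\min},r_{\max}]$.*

*Proof.* (1) The iterates (3.5) are continuous and non-increasing in $\lambda$. Their supremum is lower semicontinuous and non-increasing, hence right-continuous. It vanishes for $\lambda\ge r_{\max}$ because $F^u(0)=r(u)$. For $\lambda<r_{\min}$, the smallest coordinate grows by at least $r_{\min}-\lambda$ at each iteration, because $\xi\ne0$.

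(2) We have $F^x(\psi_\lambda)=\infty$, so $\psi_\lambda\cdot\xi=\infty$ almost surely.

(3) By (1), it suffices to show that $J_\mu=J_\lambda$ for all $\mu>\lambda$ close to $\lambda$. Assume $J=J_\lambda\neq\emptyset$. By right-continuity, $b=\min_{x\in J}\psi_\mu(x)>0$ for such $\mu$.

Suppose $b<\infty$, and put $\varphi=\psi_\mu-b\mathbf 1_J\ge0$. Then $F^x(\varphi)\le F^x(\psi_\mu)$ for every $x$. By (2), $F^x(\varphi)\le F^x(\psi_\mu)-b$ for $x\in J$. So $\varphi$ satisfies (3.6) with charge $\mu$, contradicting the minimality of $\psi_\mu$. Hence $b=\infty$. □

These vectors give an upper bound of Lagrangian type; compare Caro and Das Gupta [2].

**Lemma 3.5.** *Let $\lambda\ge\max\{m,G(n)\}$. If nature always chooses $p^{u_t}_{\psi_\lambda}$, then every policy started at $n$ satisfies*

$$
\mathbb E\,C_T\le\lambda T+\psi_\lambda\cdot n.
$$

*Consequently $V(n,M)\le\lambda H+\psi_\lambda\cdot n$.*

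*Proof.* By (3.6) and (3.1), the tilted laws are defined along the play and $\psi_\lambda\cdot n_t$ remains finite. By Lemma 3.1, the conditional expectation of $c_t+\psi_\lambda\cdot(n_{t+1}-n_t)$ equals $F^{u_t}(\psi_\lambda)-\psi_\lambda(u_t)\le\lambda$ before retirement. Afterwards it equals $m\le\lambda$. Sum over $t<T$, use $\psi_\lambda\cdot n_T\ge0$, and apply (2.2). □

## 4 State-by-state Retirement Policy

**Definition 4.1.** *A* state-by-state retirement (SSR) policy *with retirement set $\mathscr R\subseteq\mathbb X$ retires if $\mathbb U(n_t)\subseteq\mathscr R$, and otherwise operates a state in $\mathbb U(n_t)\setminus\mathscr R$. It is a* priority policy *if it always takes the first such state in a fixed ranking of $\mathbb X$.*

A state-based index policy with a fixed order for breaking ties is a priority policy, whatever the formula for its index.

### 4.1 The Optimal Retirement Set

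Following Whittle [17], define

$$
M_\alpha(x)=\min\{M:V(e(x),M)=M\}.
$$

The minimum exists by Lemma 3.3, since $W(e(x))$ is zero for $m\ge r_{\max}$ and positive for $m<r_{\min}$.

**Theorem 4.1.** *Let $\mathscr R=\{x:M_\alpha(x)\le M\}$. Deleting projects with states in $\mathscr R$ does not change the value. Retiring is optimal exactly when $\mathbb U(n)\subseteq\mathscr R$. Otherwise, operating a state in $\mathscr R$ is strictly suboptimal. In particular, there is an optimal SSR policy with retirement set $\mathscr R$.*

*Proof.* We have $x\in\mathscr R$ exactly when $W(e(x))=0$. The first two assertions therefore follow from (3.3).

Suppose $W(n)>0$ and $n=e(u)+n'$ with $u\in\mathscr R$. Then $W(n')=W(n)$, and (3.3) gives

$$
Q^u(n)\le Q^u(e(u))+\alpha W(n')\le M+\alpha W(n)<V(n).
$$

Theorem 3.2 completes the proof. □

**Remark.** The proof in [18] uses its inequality (4.3), which splits the problem into work in one state $u$ and work in the other states. If each part counts only its own rewards, that inequality can fail. Take $M=0$ and no arrivals. Let $u$ pay zero and move to an absorbing state paying one, and let $d$ be absorbing and pay zero. At $e(u)+e(d)$, both parts have value zero, whereas $V=\alpha H$. Inequality (3.3) instead keeps each project together with its descendants.

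### 4.2 The Order of Play

We rank the states from the top down. Put $S_0=\emptyset$. Given $S_{k-1}=\{x_1,\dots,x_{k-1}\}$, define for $x\notin S_{k-1}$

$$
\gamma_k(x)=\sup\Big\{\min_{y\in S_{k-1}\cup\{x\}}\big(F^y(\varphi)-\varphi(y)\big):\ \varphi\in[0,\infty)^{\mathbb X},\ \varphi=0\text{ outside }S_{k-1}\Big\}. \tag{4.1}
$$

Let $x_k$ be any maximizer of $\gamma_k$, and set

$$
g(x_k)=\min_{j\le k}\gamma_j(x_j). \tag{4.2}
$$

Note that $g(x_1)=r(x_1)=r_{\max}$. The construction consists of $K(K+1)/2$ concave maximizations, each in fewer than $K$ variables. It does not involve $\alpha$, $M$ or $n$.

Top-down constructions of classical indices go back to Klimov [12] and Varaiya, Walrand and Buyukkoc [14]. The use of convex programs to find least fixed points of maxima of monotone concave maps appears in Gawlitza and Seidl [7].

**Lemma 4.2.** *We have $g(x)>\lambda$ if and only if $\psi_\lambda(x)>0$.*

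*Proof.* Let $x=x_k$, and suppose $\psi_\lambda(x_k)>0$. We show by induction on $j\le k$ that $\gamma_j(x_j)>\lambda$.

By the induction hypothesis and right-continuity, there are $\mu>\lambda$ and a finite $\varphi\ge0$ supported in $S_{j-1}$ such that

$$
\psi_\mu(x_k)>0,\qquad F^y(\varphi)-\varphi(y)\ge\mu\quad(y\in S_{j-1}).
$$

For $j=1$ we take $\varphi=0$. Since $x_k\notin S_{j-1}$, there is a last iterate $\chi=\psi_\mu^{(i)}$ supported in $S_{j-1}$. Then $F^z(\chi)>\mu$ for some $z\notin S_{j-1}$. Since the iterates increase, $F^y(\chi)-\chi(y)\ge\mu$ whenever $\chi(y)>0$.

Let $\eta$ be the coordinatewise maximum of $\varphi$ and $\chi$. At each $y\in S_{j-1}$, either $\eta(y)=\varphi(y)$ or $\eta(y)=\chi(y)>0$. Monotonicity therefore gives $F^y(\eta)-\eta(y)\ge\mu$ on $S_{j-1}\cup\{z\}$. Hence $\gamma_j(x_j)\ge\gamma_j(z)\ge\mu>\lambda$.

Conversely, suppose $g(x_k)>\lambda$. For each $j\le k$ choose a finite $\varphi^j\ge0$ supported in $S_{j-1}$ that satisfies

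$$
F^y(\varphi)-\varphi(y)>\lambda\quad(y\in S_j). \tag{4.3}
$$

If a finite vector $\varphi\le\psi_\lambda$ satisfies (4.3), then

$$
\psi_\lambda(y)\ge F^y(\varphi)-\lambda>\varphi(y)\quad(y\in S_j). \tag{4.4}
$$

We have $\varphi^1=0\le\psi_\lambda$. Suppose $\varphi^j\le\psi_\lambda$ with $j<k$. By concavity, every point of the segment from $\varphi^j$ to $\varphi^{j+1}$ satisfies (4.3), and every such point is supported in $S_j$. The points of the segment that are at most $\psi_\lambda$ form a nonempty closed set, which is relatively open by (4.4). Hence $\varphi^{j+1}\le\psi_\lambda$. Finally, (4.4) with $j=k$ gives $\psi_\lambda(x_k)>0$. □

Let $\pi^*$ be the priority policy with ranking $x_1,\dots,x_K$ and retirement set $\{x:g(x)\le m\}$.

**Theorem 4.3.** *Let $\lambda=\max\{m,G(n)\}$. Against every strategy of nature, the policy $\pi^*$ started at $n$ satisfies*

$$
\mathbb E\,C_T\ge\lambda T-(K-1)\big(\Delta+\Theta\log(1+T)\big)\qquad(T\ge1). \tag{4.5}
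$$

*Consequently, for every $\alpha\in(0,1)$, every $M\in\mathbb R$ and every $n$,*

$$
0\le V(n,M)-U^{\pi^*}(n,M)\le\psi_{G(n)}\cdot n+(K-1)\big(\Delta+\Theta\log(1+H)\big). \tag{4.6}
$$

*The term $\psi_{G(n)}\cdot n$ is finite and does not depend on $\alpha$ or $M$.*

*Proof.* **Step 1.** We claim that, almost surely, every state operated has $g\ge\lambda$, and that retirement is possible only if $m=\lambda$.

This is clear if $m\ge G(n)$. Suppose $m<G(n)=\lambda$. The finite sets $J_\mu$ are nested, so they equal one set $J$ for all $\mu<\lambda$ close to $\lambda$. By (3.7), $n$ contains a project with state in $J$. By Lemma 3.4(2) and $p_t\ll\rho^{u_t}$, so does every $n_t$. Lemma 4.2 gives $g\ge\lambda>m$ on $J$. Since $g$ is non-increasing along the ranking, the claim follows.

**Step 2.** Fix $\varepsilon>0$. By (4.1), choose finite vectors $\varphi^k\ge0$ supported in $S_{k-1}$ such that

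$$
F^y(\varphi^k)-\varphi^k(y)\ge g(x_k)-\varepsilon\quad(y\in S_k). \tag{4.7}
$$

In particular $\varphi^1=0$. Before retirement define

$$
D^k_t=\theta^{u_t}\log\frac{p_t(\xi_t)}{p^{u_t}_{\varphi^k}(\xi_t)},\qquad \tilde c_t=r(u_t)+D_t^1.
$$

From retirement onwards set $D^k_t=0$ and $\tilde c_t=m$. Before retirement, (3.1) gives the pathwise identity

$$
\tilde c_t+\varphi^k\cdot(n_{t+1}-n_t)=F^{u_t}(\varphi^k)-\varphi^k(u_t)+D^k_t. \tag{4.8}
$$

Let $\mathcal F_t$ be the history up to and including the choices of $u_t$ and $p_t$. Since $\theta^{u_t}/\Theta\le1$, Jensen's inequality gives

$$
\mathbb E\big[e^{-D^k_t/\Theta}\mid\mathcal F_t\big]
=\sum_{\xi:\,p_t(\xi)>0}p_t(\xi)\left(\frac{p^{u_t}_{\varphi^k}(\xi)}{p_t(\xi)}\right)^{\theta^{u_t}/\Theta}\le1. \tag{4.9}
$$

The bound also holds after retirement. In particular, the negative part of $\tilde c_t$ is integrable. Since $p^u_0=\rho^u$, we have $\mathbb E[\tilde c_t\mid\mathcal F_t]=c_t$.

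**Step 3.** Fix $T$, and let $T'$ be the smaller of $T$ and the stage of retirement. For $t<T'$, let $k_t$ be the largest $k$ such that $x_k$ is operated during $[t,T')$. The sequence $k_t$ is non-increasing, so its level sets are intervals.

Consider the interval $[a,b]$ on which $k_t=k$. All states operated there belong to $S_k$, and $u_b=x_k$. Step 1 gives $g(x_k)\ge\lambda$. By the priority rule, no state of $S_{k-1}$ is present at stage $b$, so $\varphi^k\cdot n_b=0$. Sum (4.8) over $a\le t<b$, and use (4.7) and $\varphi^k\cdot n_a\ge0$. Adding $\tilde c_b$ yields

$$
\sum_{t=a}^b\tilde c_t\ge(b-a)(\lambda-\varepsilon)+r(x_k)+\sum_{t=a}^{b-1}D_t^k+D^1_b.
$$

Here $\lambda-r(x_k)\le\Delta$, and $\lambda-r(x_k)\le0$ if $k=1$. By Step 1, each stage in $[T',T)$ pays $\lambda$. Therefore

$$
\sum_{t<T}\tilde c_t\ge(\lambda-\varepsilon)T-(K-1)\Delta+\sum_{t<T}D_t^{\ell_t}, \tag{4.10}
$$

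where $\ell_t=1$ at right endpoints and for $t\ge T'$, and $\ell_t=k_t$ otherwise.

**Step 4.** The sequence $(\ell_t)$ depends on the future. However, it is determined by giving, for each $k=2,\dots,K$, either the right endpoint of the interval with value $k$ or the fact that there is none. It therefore belongs to a deterministic family $\mathcal L$ of at most $(T+1)^{K-1}$ sequences.

For each fixed $\ell\in\mathcal L$, (4.9) gives $\mathbb E\exp(-\Theta^{-1}\sum_{t<T}D_t^{\ell_t})\le1$. By Jensen's inequality,

$$
\mathbb E\max_{\ell\in\mathcal L}\Big(-\sum_{t<T}D_t^{\ell_t}\Big)
\le\Theta\log\sum_{\ell\in\mathcal L}\mathbb E\exp\Big(-\frac1\Theta\sum_{t<T}D_t^{\ell_t}\Big)
\le(K-1)\Theta\log(T+1).
$$

Take expectations in (4.10) and let $\varepsilon\downarrow0$ to obtain (4.5).

By (2.2) and the concavity of the logarithm,

$$
U^{\pi^*}(n,M)\ge\lambda H-(K-1)\big(\Delta+\Theta\log(1+H)\big).
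$$

Lemma 3.5 and $\psi_\lambda\le\psi_{G(n)}$ now give (4.6). □

**Remark.** Counting sequences with few switches, as in Step 4, is a familiar device in prediction with expert advice; see Herbster and Warmuth [9].

**Corollary 4.4.** *Suppose retirement pays $m$ per stage and the criterion is $\liminf_T\mathbb E\,C_T/T$. The game has value $\max\{m,G(n)\}$, and $\pi^*$ is optimal from every $n$. Nature has an optimal strategy that, given the initial vector, depends only on the state operated. The same holds with $\limsup$.*

*Proof.* Combine (4.5) with Lemma 3.5. □

The problem without retirement is covered by taking $m<r_{\min}$. We next relate $g$ to the exact index of Theorem 4.1.

**Proposition 4.5.** *We have $(1-\alpha)M_\alpha(x)\le g(x)$, and $(1-\alpha)M_\alpha(x)\to g(x)$ as $\alpha\uparrow1$. Hence, for fixed $m$ and all $\alpha$ close enough to one, $\pi^*$ uses exactly the retirement set of Theorem 4.1.*

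*Proof.* For $m=\lambda=g(x)$, Lemma 4.2 gives $\psi_\lambda(x)=0$. Lemma 3.5 then gives $V(e(x),\lambda H)\le\lambda H$, which proves the inequality.

Now fix $m=\lambda<g(x)$, and let $\overline W_k$ be the iterates (3.4) with $\alpha=1$. They are non-decreasing in $k$ and $n$. Moreover,

$$
\overline W_{k+l}(n+n')\ge\overline W_k(n)+\overline W_l(n').
$$

This follows by induction on $k$: use monotonicity if $\overline W_k(n)=0$, and otherwise use a state that attains the maximum defining $\overline W_k(n)$.

Put $\varphi(y)=\lim_k\overline W_k(e(y))$. Then $\lim_k\overline W_k(\xi)\ge\varphi\cdot\xi$, and passing to the limit in (3.4) shows that $\varphi$ satisfies (3.6). Thus $\varphi(x)\ge\psi_\lambda(x)>0$, so $\overline W_k(e(x))>0$ for some $k$. The $k$th iterate is continuous in $\alpha$. Hence $W(e(x))>0$, that is, $M_\alpha(x)>\lambda H$, for all $\alpha$ close to one. The assertion about retirement sets follows because $\mathbb X$ is finite. □

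### 4.3 The Logarithmic Loss Is Unavoidable

**Theorem 4.6.** *There is a problem with three states, positive rewards and state-independent Bernoulli arrivals, and an initial vector $n$, such that for all $\alpha$ close enough to one,*

$$
V(n,0)-U^\pi(n,0)\ge\tfrac14\log H\qquad\text{for every priority policy }\pi.
$$

*The data of the problem do not depend on $\alpha$. The ranking and retirement set of $\pi$ may depend on $\alpha$.*

The better policy in this example keeps a reserve of unstarted projects of size proportional to $\log H$.

*Proof.* **The problem.** Projects move deterministically along $1\to2\to3\to3$. Under the nominal law, at each stage one project arrives in state 1 with probability $9/10$, and otherwise none arrives. Take $\theta^1=2$, $\theta^2=\theta^3=1$ and $n=e(3)$. For $v\ge0$ put

$$
\Lambda_1(v)=-2\log\frac{1+9e^{-v/2}}{10},\qquad \Lambda_2(v)=-\log\frac{1+9e^{-v}}{10},\qquad h(v)=v-\Lambda_1(v)-\Lambda_2(v).
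$$

With $z=e^{-v/2}$ we have $1000\,e^{h(v)}=(9+1/z)^2(1+9z^2)$. At $z=1$, $4/5$ and $1/18$, this equals $1000$, $710.2225$ and $749.25$ respectively. Put $s'=2\log18$. By continuity there is $s\in(0,2\log\frac54)$ with $h(s)=h(s')<0$. Define

$$
r(1)=3+s-\Lambda_1(s),\qquad r(2)=3-\Lambda_2(s),\qquad r(3)=3-\Lambda_2(s').
$$

These rewards are positive because $\Lambda_1(s)\le s$ and $\Lambda_2\le\log10<3$. Also

$$
\delta:=\Lambda_2(s')-\Lambda_2(s)>\log\frac{1+9(4/5)^2}{37/36}>\log6.
$$

For vectors with $\varphi(3)=0$,

$$
F^1(\varphi)=r(1)+\varphi(2)+\Lambda_1(\varphi(1)),\qquad F^u(\varphi)=r(u)+\Lambda_2(\varphi(1))\quad(u=2,3).
$$

Let $\varphi^-=(s,0,0)$ and $\varphi^+=(s',\delta,0)$. Using $h(s)=h(s')$, we obtain for all $u$

$$
F^u(\varphi^+)-\varphi^+(u)=3,\qquad F^u(\varphi^-)-\varphi^-(u)=3-\delta\mathbf 1_{\{u=3\}}. \tag{4.11}
$$

Under $p^u_{\varphi^+}$, the arrival probability is $1/3$ for $u=1$ and $1/37$ for $u=2,3$. Define

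$$
Z(n)=72^{\,n(1)}(108/37)^{n(2)},\qquad \omega(n)=2n(1)+n(2).
$$

Write $n'$ for the next state vector and $\mathbb E^+$ for expectation under $p^u_{\varphi^+}$. Direct calculation gives the following table.

| State operated | $\mathbb E^+Z(n')/Z(n)$ | $\mathbb E^+\omega(n')-\omega(n)$ |
|---|---|---|
| 1 | $1$ | $-1/3$ |
| 2 | $1$ | $-35/37$ |
| 3 | $108/37$ | $2/37$ |

Below, $O(1)$ denotes a quantity bounded independently of $\alpha$ and $T$.

**Upper bound for priority policies.** If state 3 is retired, the payoff is zero. Otherwise state 3 is always available, and the only other states that can be operated are unretired states ranked above it. Call these states eligible. There are four cases.

(i) *State 1 is not eligible.* Only state 3 is operated, and the nominal law gives $U^\pi\le r(3)H$, with $r(3)<3$.

(ii) *State 1 is eligible and state 2 is not.* Then $n_t(1)\le1$, and every stage without an arrival is followed by an operation of state 3. Let nature use $p^u_{\varphi^-}$, under which no arrival has probability at least $1/10$. By (4.11) and Lemma 3.1, $\mathbb E\,C_T\le3T-\delta(T-1)/10$.

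(iii) *Both are eligible, with state 2 first.* Operations of states 1 and 2 occur in consecutive pairs. We have $r(1)+r(2)=6+h(s)<6$ and $r(3)<3$. The nominal law therefore gives $C_T\le(3-c)T+O(1)$ for some $c>0$.

In these three cases, $3H-U^\pi$ grows at least linearly in $H$.

(iv) *Both are eligible, with state 1 first.* Again $n_t(1)\le1$. Let $L=\lfloor\log_3H\rfloor\ge1$, and let $\sigma$ be the first stage with $n_t(2)=L$. Nature uses $p^u_{\varphi^+}$ before $\sigma$ and $p^u_{\varphi^-}$ from $\sigma$ onwards.

State 3 is operated only when $Z=1$. The table therefore shows that, before $\sigma$, the conditional drift of $Z-3\omega$ is $1$, $105/37$ or $65/37$. Each is at least one. Up to and including stage $\sigma$ we have $Z\le72(108/37)^L$. Optional stopping at $\sigma\wedge t$, followed by $t\to\infty$, gives

$$
\mathbb E\sigma\le72(108/37)^L\le72H(36/37)^L.
$$

Apply (4.11) and Lemma 3.1 before and after $\sigma\wedge T$. Since $\varphi^+\cdot n_0=0$, $\varphi^-\ge0$ and $\varphi^+\ge\varphi^-$, we get

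$$
\mathbb E\,C_T\le3T-\mathbb E\big[(\varphi^+-\varphi^-)\cdot n_{\sigma\wedge T}\big]\le3T-\delta L\,\mathbb P(\sigma\le T).
$$

By (2.2),

$$
U^\pi\le3H-\delta L\,\mathbb E\alpha^{\sigma-1}\le3H-\delta L\big(1-\mathbb E\sigma/H\big).
$$

The quantity $L(36/37)^L$ is bounded. Hence, in all cases,

$$
U^\pi(e(3),0)\le3H-\frac{\log6}{\log3}\log H+O(1). \tag{4.12}
$$

**A better policy.** Now put $N=\lceil\log_{72}H\rceil$. Operate state 1 if $n(1)>N$. Otherwise use the ranking $2,1,3$. Under this policy $n_t(1)\le N+1$, and state 3 is operated only when $\omega=0$.

Set $\varepsilon=72^{-N}\le1/H$ and $\eta=\frac13e^{-(s'-s)N/2}$. Define two potentials,

$$
\Phi_0(n)=\varphi^+\cdot n-\log\big(1+\varepsilon Z(n)\big),\qquad
\Phi_1(n)=-2\log\big(e^{-\varphi^+\cdot n/2}+\eta e^{-\varphi^-\cdot n/2}\big).
$$

By (3.1) and (4.11),

$$
r(u)+\mathcal E^u[\Phi_0(n')]=3+\varphi^+\cdot n-\theta^u\log\mathbb E^+\big[(1+\varepsilon Z(n'))^{1/\theta^u}\big].
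$$

Since $1/\theta^u\le1$, Jensen's inequality bounds the right side below by $3+\varphi^+\cdot n-\log(1+\varepsilon\mathbb E^+Z(n'))$. For every action of the policy, the table gives $\mathbb E^+Z(n')\le Z(n)+2$. Hence

$$
r(u)+\mathcal E^u[\Phi_0(n')]\ge3-2\varepsilon+\Phi_0(n). \tag{4.13}
$$

For the second potential, note that

$$
\mathcal E^u[\Phi_1(n')]=-2\log\big\|e^{-\varphi^+\cdot n'/2}+\eta e^{-\varphi^-\cdot n'/2}\big\|,
$$

where the norm is that of $L^{2/\theta^u}(\rho^u)$, and $2/\theta^u\ge1$. For $u=1,2$, (4.11) says that $\|e^{-\varphi^\pm\cdot n'/2}\|=e^{(r(u)-3-\varphi^\pm\cdot n)/2}$. Minkowski's inequality gives

$$
r(u)+\mathcal E^u[\Phi_1(n')]\ge3+\Phi_1(n)\qquad(u=1,2). \tag{4.14}
$$

We follow the play with one potential at a time. Start with $\Phi_0$, switch to $\Phi_1$ when $\omega$ reaches $2N$, switch back when $\omega$ reaches zero, and repeat.

An increase of $\omega$ is either by one or from zero to two, so the level $2N$ is not skipped. While $\Phi_0$ is in use, the ranking $2,1,3$ applies and $n(2)\le1$. Thus at each switch to $\Phi_1$ we have $(n(1),n(2))=(N,0)$, and

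$$
\Phi_1=s'N-2\log\tfrac43\ge s'N-\log2=\Phi_0.
$$

At each switch back we have $\omega=0$. Since $\eta\ge\frac13\,18^{-N}\ge\varepsilon$,

$$
\Phi_0=-\log(1+\varepsilon)\ge-2\log(1+\eta)=\Phi_1.
$$

So switching never lowers the potential. State 3 is never operated while $\Phi_1$ is in use.

Let $Y_t$ be the potential in use at stage $t$, evaluated at $n_t$. By (4.13), (4.14) and Lemma 3.1, against every strategy of nature,

$$
\mathbb E[c_t+Y_{t+1}-Y_t]\ge3-2\varepsilon.
$$

We have $Y_0\ge-1$. While $\Phi_0$ is in use, $Y_t\le s'N+\delta$. While $\Phi_1$ is in use,

$$
Y_t\le s(N+1)-2\log\eta=s'N+s+\log9.
$$

Therefore $\mathbb E\,C_T\ge(3-2\varepsilon)T-s'N-O(1)$. Since $\varepsilon H\le1$ and $s'=\log324$, (2.2) gives

$$
V(e(3),0)\ge3H-\frac{\log324}{\log72}\log H-O(1). \tag{4.15}
$$

Finally, $\log6/\log3>1.63$ and $\log324/\log72<1.36$. Comparing (4.12) with (4.15) proves the theorem. □

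**Remark.** The ranking (4.1) contains more information than the numbers $g(x)$. In the example, $\psi_3\le\varphi^-$ by (4.11), while (4.15) and Lemma 3.5 give $G(e(3))\ge3$. Every project reaches state 3, so $\psi_\lambda\equiv\infty$ for $\lambda<3$. Lemma 4.2 then gives $g(1)\ge g(2)=g(3)=3$. By case (ii), breaking this tie in favor of state 3 causes a loss of order $H$.

## 5 Extension And Conjecture

### 5.1 Trusted Arrivals

Suppose that $\xi=e(u')+w$, and that nature may distort $\kappa^u$ but must leave $w$ independent with law $q$. This is the version described in Section 2.2 of [18]. Assume that $w$ has finite second moments and mean $\bar w$. We replace $\mathcal E^u$ by

$$
\mathcal E^u[f]=-\theta^u\log\mathbb E_{\kappa^u}\exp\big(-\mathbb E_q[f(e(u')+w)]/\theta^u\big),
$$

so that

$$
F^u(\varphi)=r(u)-\theta^u\log\mathbb E_{\kappa^u}\big[e^{-\varphi(u')/\theta^u}\big]+\bar w\cdot\varphi. \tag{5.1}
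$$

For this variant we prove asymptotic optimality, without claiming the logarithmic rate.

**Theorem 5.1.** *With trusted arrivals, Theorem 4.1 and Corollary 4.4 remain true, with $\pi^*$ constructed from (5.1). Moreover, for every $n$,*

$$
\sup_{M\in\mathbb R}\big(V(n,M)-U^{\pi^*}(n,M)\big)=o(H)\qquad(\alpha\uparrow1).
$$

*Proof.* The new operator is monotone, commutes with constants, and is continuous along increasing sequences. Lemma 3.1, applied to $u'\mapsto\mathbb E_qf(e(u')+w)$, gives its variational formula over the permitted laws. The functions (5.1) are concave and continuous on finite vectors.

Lemma 3.4(2) also holds. Indeed, if $\bar w\cdot\psi_\lambda=\infty$, then $J_\lambda=\mathbb X$. Otherwise $x\in J_\lambda$ forces $u'\in J_\lambda$ almost surely under $\kappa^x$. The remaining proofs in Section 3, and those of Theorem 4.1, Lemma 4.2 and Step 1 of Theorem 4.3, use only these properties.

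Choose $\varphi^k$ as in (4.7). Before retirement put $B_t^k=\varphi^k\cdot(\xi_t-\mathbb E[\xi_t\mid\mathcal F_t])$, and afterwards put $B_t^k=0$. In place of (4.8), the variational formula gives

$$
c_t+\varphi^k\cdot(n_{t+1}-n_t)\ge F^{u_t}(\varphi^k)-\varphi^k(u_t)+B^k_t.
$$

Sum over the intervals of Step 3, using $c_b\ge r(u_b)$ at each right endpoint. This yields

$$
C_T\ge(\lambda-\varepsilon)T-(K-1)\Delta-2\sum_{k=1}^K\max_{j\le T}\Big|\sum_{t<j}B^k_t\Big|.
$$

The $B_t^k$ are martingale differences whose conditional variances are bounded uniformly over nature's strategies. By Doob's inequality,

$$
\mathbb E\,C_T\ge(\lambda-\varepsilon)T-(K-1)\Delta-A_\varepsilon\sqrt T,
$$

where $A_\varepsilon$ does not depend on $T$, $M$ or nature's strategy. Compare with Lemma 3.5, using (2.2) for the discounted statement. Let $T$ or $H$ tend to infinity, and then let $\varepsilon\downarrow0$. □

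### 5.2 Conjecture

The example in Theorem 4.6 uses different penalty parameters in different states. With a common parameter, the undiscounted game reduces to maximizing expected exponential utility. For that criterion, without arrivals, Denardo, Park and Rothblum [5] obtained optimal priority rules. This suggests the following statement, which we have not proved.

**Conjecture 5.2.** *In the model of Section 2.2, suppose that $\theta^u$ does not depend on $u$. Then for fixed $n$ and $M$, the best priority policy loses $o(\log H)$ as $\alpha\uparrow1$.*
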